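\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\title{A Short Convergence Proof for the Zhang--Wollherr Sliding Mode Disturbance Observer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the convergence theorem of Zhang and Wollherr for their sliding mode disturbance observer of Euler-Lagrangian systems. The theorem states that, if a linear matrix inequality (LMI) is feasible and the momentum has a known bound, the prescribed gains drive the sliding variable to zero within an explicit time. Our proof reads one diagonal block of the LMI, multiplies two block matrices and differentiates one norm. It needs no Schur complement, Riccati inequality, auxiliary differential equation or comparison principle. We take the sign of the switching term and the non-strict time bound from the original proof. The original statement differs from its proof in these two details, and we show that it is false with either detail as printed. In particular, an example with three degrees of freedom attains the time bound.
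\end{abstract}

\noindent\textbf{Keywords:} disturbance estimation, Euler-Lagrangian system, sliding mode observer, linear matrix inequality, finite-time convergence.

\section{Introduction}

A robot that shares its workspace with people must notice a collision and judge its strength before it can react safely~\cite{haddadin}. Without force sensors, the external torques have to be inferred from the motion and the commanded input. This is a disturbance estimation problem for an Euler-Lagrangian system. In this paper, we study the convergence guarantee of one observer designed for it.

Established solutions include nonlinear disturbance observers~\cite{chen}, momentum observers~\cite{deluca} and their sliding mode variants~\cite{garofalo}, all of which feed back the joint velocity. The sliding mode observers of~\cite{walcott,edwards} work with partial state measurements, but they impose a matching condition that fails when only positions are measured. For that situation, Slotine, Hedrick and Misawa~\cite{shm} showed that sliding on the position error leaves first-order dynamics for the velocity error.

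Zhang and Wollherr~\cite{zw} obtain such a reduction in momentum coordinates, so that their observer never inverts the inertia matrix. Their Theorem~1 derives the linear gain from a linear matrix inequality (LMI). Their main result, Theorem~2, bounds the time needed to reach the sliding surface. Its proof, the only one known to us, has several layers. A Schur complement turns the LMI into a Riccati inequality, from which a corollary extracts properties of the blocks of the Lyapunov matrix. An explicit factorization and a further Schur complement show that a weight matrix is positive definite. Finally, an auxiliary nonlinear differential equation is solved and compared with the Lyapunov function, with an appeal to uniqueness of solutions and to the comparison principle.

The contribution of this paper is a proof, under the same hypotheses, without these layers. The weight matrix $P_K$ has two expressions, $K^\top PK$ and $HK_0$. The first shows that it is positive definite. The second then shows that $H$ is non-singular, a claim that is stated but not separately argued in~\cite{zw}. The disturbance drops out of the dynamics of the sliding variable, and a norm of that variable decreases at least at a constant rate, which gives the time bound.

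The observer, the identity $K^\top P=HC$, the weight $P_K^{-1}$ and the idea of inspecting a diagonal block all come from~\cite{zw}. The identity has the form of the structural condition of Walcott and \.Zak~\cite{walcott}. Estimating a reaching time from the decrease of a distance is classical~\cite{slotineli}, and recent multivariable estimates are given in~\cite{coutinho,geromel}. For completeness, we also reprove Theorem~1 of~\cite{zw} by the standard dissipation argument~\cite{boyd}. No result of these works is assumed in the proofs. Sec.~\ref{sec:main} recalls the design and proves both theorems. Sec.~\ref{sec:ex} shows that the time bound is attained, and Sec.~\ref{sec:con} gives a summary.

\section{Main Results}\label{sec:main}

We first recall the plant and its linear model from~\cite{zw}. We then treat the linear part of the observer, and finally the sliding motion. The symbols $\|\cdot\|$ and $\|\cdot\|_2$ denote the Euclidean norm and the induced matrix norm.

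\subsection{Problem Formulation}

Consider a manipulator with joint position $q\in\mathbb{R}^n$ and dynamics
\begin{equation}\label{eq:plant}
M(q)\ddot q+N(q,\dot q)+G(q)+F(\dot q)=\tau+\tau_{\mathrm d}.
\end{equation}
The terms on the left describe inertia, Coriolis and centrifugal effects, gravity and friction. The input $\tau$ is known, and the external torque $\tau_{\mathrm d}$ is to be estimated. The observer has access to $q$, to an approximate velocity $\bar{\dot q}$ and to identified terms $\hat M,\hat N,\hat G,\hat F$. We write $\tilde M=M-\hat M$, and similarly for the other terms, and collect the model errors in
\[
\eta=\dot{\hat M}(\dot q-\bar{\dot q})-\tilde M\ddot q-\tilde N-\tilde G-\tilde F .
\]

\begin{assumption}\label{as:1}
There are positive constants such that $\|\dot q\|\le\alpha_1$, $\|\hat M(q)\|_2\le\sigma_M$, $\|\tau_{\mathrm d}\|\le\alpha_\tau$ and $\|\eta\|\le\epsilon_\eta$ for all $t\ge0$.
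\end{assumption}

In~\cite{zw}, the last of these bounds is deduced from bounds on the acceleration and on the individual errors.

\subsection{System Transformation}

Let $\zeta=\hat M(q)q$, $\xi=\hat M(q)\dot q$, $x=[\,\zeta^\top~\xi^\top]^\top$ and $d=\tau_{\mathrm d}+\eta$. By the product rule and \eqref{eq:plant},
\begin{equation}\label{eq:lin}
\dot x=Ax+u+Ed,\qquad \zeta=Cx,\qquad \|\xi\|\le\sigma_M\alpha_1,
\end{equation}
where
\[
A=\begin{bmatrix}0&I\\0&0\end{bmatrix},\quad
C=\begin{bmatrix}I&0\end{bmatrix},\quad
E=\begin{bmatrix}0\\I\end{bmatrix},\quad
u=\begin{bmatrix}\dot{\hat M}q\\ \tau+\dot{\hat M}\bar{\dot q}-\hat N-\hat G-\hat F\end{bmatrix}.
\]
As in~\cite{zw}, the signal $u$ is treated as known. That paper defines $\zeta$ and $\xi$ with $M$ but differentiates them with $\hat M$. We use $\hat M$ throughout, and the proofs depend on the plant only through \eqref{eq:lin}.

\subsection{Observer Design}

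Let $\hat x=[\,\hat\zeta^\top~\hat\xi^\top]^\top$ be the state estimate, $e=x-\hat x=[\,e_\zeta^\top~e_\xi^\top]^\top$ its error, and $s=HCe$ the sliding variable. With gains $H\in\mathbb{R}^{n\times n}$ and $L,K\in\mathbb{R}^{2n\times n}$, the observer is
\begin{equation}\label{eq:obs}
\dot{\hat x}=A\hat x+u+L(\zeta-C\hat x)-Kv,\qquad
v=-\varrho(e_\zeta,\hat\xi)\frac{s}{\|s\|}\quad\text{for }s\ne0 .
\end{equation}
The sign of $Kv$ is discussed in Remark~\ref{rm:print}. Writing $L=[\,L_1^\top~L_2^\top]^\top$, we obtain
\begin{equation}\label{eq:err}
\dot e=A_Le+Ed+Kv,\qquad A_L=A-LC=\begin{bmatrix}-L_1&I\\-L_2&0\end{bmatrix}.
\end{equation}
A solution is a locally absolutely continuous function on $[0,\infty)$ that satisfies \eqref{eq:err} almost everywhere, where $v$ may take any value of norm at most $\varrho$ when $s=0$. This includes the Filippov solutions~\cite{filippov}. Relations involving derivatives are understood almost everywhere.

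Let $H_d^e$ be the $H_\infty$ norm of the linear part of \eqref{eq:err}, that is, the supremum of $\|e\|_{L^2}/\|d\|_{L^2}$ over nonzero $d\in L^2$, with $v=0$ and $e(0)=0$.

\begin{theorem}[{\cite[Theorem 1]{zw}}]\label{th:1}
Let $\kappa,\gamma>0$. Suppose that $P=P^\top>0$ in $\mathbb{R}^{2n\times2n}$ and $W\in\mathbb{R}^{2n\times n}$ satisfy
\begin{equation}\label{eq:lmi}
\begin{bmatrix}\Lambda&PE\\E^\top P&-\gamma^2I\end{bmatrix}<0,\qquad
\Lambda=PA+A^\top P-WC-C^\top W^\top+2\kappa P+I,
\end{equation}
and let $L=P^{-1}W$. Then the following statements hold.

(a). Every eigenvalue of $A_L$ has real part less than $-\kappa$.

(b). $H_d^e<\gamma$.
\end{theorem}

\begin{proof}
(a). Since $W=PL$, we have $\Lambda=PA_L+A_L^\top P+2\kappa P+I$. If $A_Lz=\mu z$ for a nonzero complex vector $z$, then
\[
0>z^*\Lambda z=2(\operatorname{Re}\mu+\kappa)\,z^*Pz+\|z\|^2,
\]
so $\operatorname{Re}\mu<-\kappa$.

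(b). Being strict, \eqref{eq:lmi} remains true when $\gamma$ is replaced by some $\gamma_0\in(0,\gamma)$. Evaluating its quadratic form at $(e,d)$, with $v=0$, gives
\[
\frac{\mathrm d}{\mathrm dt}\big(e^\top Pe\big)+\|e\|^2\le\gamma_0^2\|d\|^2 .
\]
Integration from $e(0)=0$ yields $H_d^e\le\gamma_0<\gamma$.
\end{proof}

\subsection{Disturbance Estimation}

We now come to the main theorem. Split $P$ and $A_L$ into blocks of width $n$,
\[
P=\begin{bmatrix}P_{11}&P_{12}\\P_{12}^\top&P_{22}\end{bmatrix},\qquad A_L=[\,A_L^L~~A_L^R\,].
\]

\begin{theorem}[{\cite[Theorem 2]{zw}}; see Remark~\ref{rm:print}]\label{th:2}
Let Assumption~\ref{as:1} and the hypotheses of Theorem~\ref{th:1} hold. Then $P_{12}$ is non-singular. Select the gains of \eqref{eq:obs} as
\[
H=P_{12}^\top-P_{22}P_{12}^{-1}P_{11},\qquad
K=\begin{bmatrix}K_0\\I\end{bmatrix},\qquad K_0=-(P_{12}^{-1})^\top P_{22}.
\]

(a). $H$ is non-singular, and $P_K=K^\top PK$ is symmetric positive definite.

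(b). Let $[\,Q_\zeta~~Q_\xi~~Q_d\,]=P_K^{-1}K^\top P\,[\,A_L^L~~A_L^R~~E\,]$, let $\varrho_0>0$, and set
\begin{equation}\label{eq:rho}
\varrho=\varrho_0+\|Q_\zeta e_\zeta\|+\|Q_\xi\hat\xi\|+\sigma_M\alpha_1\|Q_\xi\|_2+(\alpha_\tau+\epsilon_\eta)\|Q_d\|_2 .
\end{equation}
Along every solution, with any initial value $s(0)=s_0$, the variable $s$ reaches zero at a time
\begin{equation}\label{eq:time}
t_0\le\frac{\|s_0\|}{\varrho_0\,\lambda_{\min}(P_K)}
\end{equation}
and remains zero afterwards. The inequality is strict if $s_0\neq0$ and $\|\xi(0)\|<\sigma_M\alpha_1$.
\end{theorem}

\begin{proof}
(a). The lower right block of $\Lambda<0$ is
\begin{equation}\label{eq:block}
P_{12}+P_{12}^\top+2\kappa P_{22}+I<0 .
\end{equation}
As $P_{22}>0$, it follows that $y^\top P_{12}y<0$ for all $y\neq0$, so $P_{12}$ is non-singular. Block multiplication gives
\begin{equation}\label{eq:key}
K^\top P=[\,K_0^\top P_{11}+P_{12}^\top~~~K_0^\top P_{12}+P_{22}\,]=[\,H~~0\,]=HC .
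\end{equation}
The identity block makes $K$ injective, so $P_K=K^\top PK$ is symmetric positive definite. By \eqref{eq:key}, $P_K=HCK=HK_0$, so the square matrix $H$ is non-singular.

(b). By \eqref{eq:key}, $s=K^\top Pe$ and $Q_d=P_K^{-1}HCE=0$. Multiplying \eqref{eq:err} by $P_K^{-1}K^\top P$, we get
\[
P_K^{-1}\dot s=v+w,\qquad w=Q_\zeta e_\zeta-Q_\xi\hat\xi+Q_\xi\xi,
\]
and $\|w\|\le\varrho-\varrho_0$ by \eqref{eq:lin} and \eqref{eq:rho}. Put $\lambda=\lambda_{\min}(P_K)$ and measure $s$ in the norm
\[
r=\big(\lambda\,s^\top P_K^{-1}s\big)^{1/2}\le\|s\| .
\]
Wherever $s\ne0$, we have $s^\top v=-\varrho\|s\|$, and therefore
\begin{equation}\label{eq:rate}
\dot r=\frac{\lambda\,s^\top(v+w)}{r}\le-\lambda\varrho_0\frac{\|s\|}{r}\le-\lambda\varrho_0 .
\end{equation}
Hence $r$ first vanishes at a time $t_0$ with $\lambda\varrho_0t_0\le r(0)\le\|s_0\|$. It cannot leave zero, since it is continuous and decreases on every interval where it is positive.

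Finally, $Q_\xi=P_K^{-1}H\ne0$. So if $s_0\ne0$ and $\|\xi(0)\|<\sigma_M\alpha_1$, then $\|w\|<\varrho-\varrho_0$ on an initial interval. There \eqref{eq:rate} is strict, which makes \eqref{eq:time} strict.
\end{proof}

\begin{remark}\label{rm:print}
In two details, the statement in~\cite{zw} disagrees with its own proof. We have followed the proof in both, and both choices are forced.

First, the observer is printed with $+Kv$, whereas the proof uses the sign of $Kv$ in \eqref{eq:err}. With the printed sign, $v$ becomes $-v$ in \eqref{eq:rate}. This gives $\dot r\ge\lambda\varrho_0$, so no solution with $s_0\neq0$ reaches zero.

Second, \eqref{eq:time} is printed with $<$, whereas the proof derives $\le$. The strict form is impossible for $s_0=0$, and Sec.~\ref{sec:ex} shows that it can also fail for $s_0\ne0$.
\end{remark}

\begin{remark}
The proof of Theorem~\ref{th:2} uses neither the conclusions of Theorem~\ref{th:1} nor the bound on $d$. Indeed, $P_K^{-1}K^\top P=K_0^{-1}C$, so
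\begin{equation}\label{eq:Q}
Q_\zeta=-K_0^{-1}L_1,\qquad Q_\xi=K_0^{-1},\qquad Q_d=0,
\end{equation}
and the last term of \eqref{eq:rho} can be omitted.
\end{remark}

The disturbance estimate of~\cite{zw} is $\hat d=-v_{\mathrm{eq}}$, where the equivalent control $v_{\mathrm{eq}}$ is the value of $v$ during sliding. Its filter property follows from the same block \eqref{eq:block}.

\begin{corollary}
Under the hypotheses of Theorem~\ref{th:2}(b), $K_0\dot{\hat d}+\hat d=d$ for $t>t_0$. All poles of this filter have real part less than $-\kappa$.
\end{corollary}

\begin{proof}
For $t>t_0$, we have $e_\zeta=H^{-1}s=0$. The two rows of \eqref{eq:err} become $e_\xi=K_0\hat d$ and $\dot e_\xi=d-\hat d$, which give the filter. Its state matrix $B=-K_0^{-1}$ satisfies $P_{22}B=P_{12}^\top$. Thus \eqref{eq:block} reads $P_{22}B+B^\top P_{22}+2\kappa P_{22}+I<0$, and the eigenvector argument of Theorem~\ref{th:1}(a) applies.
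\end{proof}

\section{Example}\label{sec:ex}

In this section, we construct a design and a trajectory with $s_0\ne0$ for which \eqref{eq:time} is an equality. The construction plays no part in the proofs above. It only shows that the non-strict form of \eqref{eq:time} is necessary.

\subsection{Observer Parameters}

Let $n=3$, $b=[\,1~0~0\,]^\top$ and
\[
\Gamma=\begin{bmatrix}-2&10&0\\-5&-1&-4\\5&1&5\end{bmatrix},\qquad
D=\begin{bmatrix}-2&5&-5\\-5&-2&0\\5&0&-2\end{bmatrix}.
\]
Then $Db=\Gamma b$, $D+D^\top=-4I$ and $\Gamma\Gamma^\top b=104\,b$. The other two eigenvalues of $\Gamma\Gamma^\top$ sum to $93$, so $\|\Gamma\|_2=\sqrt{104}$. The characteristic polynomial of $-\Gamma$ is $\mu^3+2\mu^2+41\mu+52$, which is Hurwitz because its coefficients are positive and $2\cdot41>52$. Hence the Lyapunov equation $R\Gamma+\Gamma^\top R=I$ has a solution $R=R^\top>0$.

In the coordinates $y=\Gamma e_\zeta$ and $z=e_\xi-y$, define, for $c>0$,
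\[
e^\top Pe=c\big(\|y\|^2+z^\top Rz\big),\qquad
L_1=\Gamma^{-1}(\Gamma-D)\Gamma,\qquad L_2=(R^{-1}\Gamma^\top-D)\Gamma .
\]
The system $\dot e=A_Le$ becomes $\dot y=Dy+\Gamma z$, $\dot z=-R^{-1}\Gamma^\top y-\Gamma z$. Consequently,
\[
e^\top(PA_L+A_L^\top P)e=-c\big(4\|y\|^2+\|z\|^2\big).
\]
Thus \eqref{eq:lmi} holds with $W=PL$ if we take first $c$ large, then $\kappa$ small, and then $\gamma$ large. From $P_{22}=cR$ and $P_{12}^\top=-cR\Gamma$, we find $K_0=\Gamma^{-1}$. A vector $Ka$ has coordinates $(y,z)=(a,0)$, so $P_K=cI$, $H=c\Gamma$ and $s=cy$. By \eqref{eq:Q}, $Q_\xi=\Gamma$ and $Q_\zeta e_\zeta=(D-\Gamma)y$.

\subsection{A Trajectory Attaining the Bound}

Take the exactly known plant $\ddot q=\tau+\tau_{\mathrm d}$, with $\sigma_M=1$, $\alpha_1=\sqrt{104}$ and $\dot q(0)=\Gamma^\top b$, and let $\varrho_0=1$. Apply the bounded torques
\[
\tau_{\mathrm d}(t)=-\tau(t)=(1-t)L_2\Gamma^{-1}b+105\,b\qquad(0\le t\le1),
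\]
and zero torques afterwards. Then $\xi\equiv\Gamma^\top b$, and Assumption~\ref{as:1} holds. We claim that
\[
y(t)=(1-t)\,b,\qquad \hat\xi(t)=0
\]
solves \eqref{eq:err} for $0\le t<1$. Along this curve $(D-\Gamma)y=0$, so $\varrho=1+104$ and $v=-105\,b$. The first row of \eqref{eq:err}, multiplied by $\Gamma$, and the second row then read
\[
\dot y=(D-\Gamma)y+\Gamma\Gamma^\top b+v=-b,\qquad
\dot e_\xi=-L_2\Gamma^{-1}y+\tau_{\mathrm d}+v=0,
\]
as required. Therefore $s(t)=c(1-t)b$, and
\[
t_0=1=\frac{\|s_0\|}{\varrho_0\,\lambda_{\min}(P_K)} .
\]

\section{Conclusion}\label{sec:con}

We have reproved the convergence theorem of Zhang and Wollherr under its original LMI and boundedness hypotheses, with the switching sign and the time bound used in its original proof. The algebraic claims follow from one block of the LMI and the identity $K^\top PK=HK_0$, and the reaching time follows from the single estimate \eqref{eq:rate}. The argument also shows that the switching gain needs no bound on the disturbance, and the example shows that the time bound can be attained. These results concern the ideal switching law. The boundary-layer approximation used in implementations requires a separate analysis.

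\end{document}
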